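# A Short Proof of Corruption-Robustness in *Performative* Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *performative* Reinforcement Learning (RL), deploying a policy changes the rewards and transitions of the environment. Pollatos, Mandal, and Radanovic (2025) gave a retraining algorithm whose last iterate is close to a stable point even when an $\epsilon$ fraction of the data is corrupted. We give a short, self-contained proof of their theorem, for the same algorithm and with the same error bound. The proof chooses the Lagrange multiplier to be an optimal value function. One Bellman inequality then replaces both their Hoffman-bound argument and the contraction theorem that they import. We also make the parameter ranges explicit. Convergence for large regularization requires a bound on the transition sensitivity and a sufficiently large dual domain, and we show by example that neither requirement can be dropped.

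## Introduction

*Performative reinforcement learning* (Mandal, Triantafyllou, and Radanovic 2023) studies environments that react to the learner. A recommender system, for instance, changes the users from whom it later learns. The usual goal is a *stable* policy, one that retraining leaves unchanged.

Pollatos, Mandal, and Radanovic (2025), henceforth PMR, consider this problem with corrupted data. Each retraining step runs Optimistic Follow the Regularized Leader (OFTRL) on a Lagrangian, using robust gradient estimates. Their main result, Theorem 5, places the last iterate within $O(\sqrt\epsilon)$ of a stable point, up to terms independent of $\epsilon$. After bounding the duality gap, their proof faces two difficulties:

- First, a small gap must imply a small distance to the exact retraining solution. PMR pass through two auxiliary points, using Hoffman's error bound and two strong-concavity arguments.
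- Second, exact retraining must contract although its feasible set moves. PMR import this from the dual analysis of Mandal et al. (2023).

**Contributions:** We resolve both difficulties with one inequality.

- The optimal value function of the linearized objective certifies the exact solution. Using this certificate once converts the gap into a distance. Using it for two environments proves contraction.
- We shorten the remaining steps. OFTRL is analyzed by one summation, and both gradient estimators by one concentration event. The only outside results used are Hoeffding's inequality and textbook facts about Markov decision processes (MDPs).
- We recover PMR's theorem (Theorem 4), and sharpen its bound when the dual domain is large (Theorem 3). Their existential statement needs no added hypothesis. The stronger claim in their discussion, that every sufficiently large regularization works, is false without further conditions. We prove it under explicit conditions and give a counterexample to the removal of each (Proposition 1).

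## Related Work

Our proof draws on three areas: *performative prediction and RL*, *linear programming for RL*, and *optimization and estimation*.

**Performative Prediction and RL:** Proving contraction by adding two optimality conditions goes back, in this literature, to Perdomo et al. (2020). Mandal et al. (2023) handle moving constraints through strong convexity of a dual problem, and Rank et al. (2024) build on their result. The closest analysis is that of Mandal and Radanovic (2024), who derive a two-step recurrence from dual solutions in linear MDPs. Like us, they require small transition sensitivity. We control the dual solutions through the Bellman equation instead. Mandal (2026) relaxes sensitivity assumptions, but for mixtures of policies and different algorithms.

**Linear Programming for RL:** Treating the gradient of a concave objective as a reward is standard (Hazan et al. 2019; Zahavy et al. 2021). Zhan et al. (2022) bound the multiplier of a regularized program and combine it with strong concavity, and Lemma 1(a) adapts their argument. The flow-residual estimate behind Lemma 2 is also a known tool (see Ozdaglar et al. 2023). Our addition is to use the same multiplier for the contraction step.

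**Optimization and Estimation:** The cancellation underlying Theorem 1 is due to Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015); see also Orabona (2019). The concentration bound in Theorem 2 is the classical one for empirical distributions (see Weissman et al. 2003). We prove both in the form needed.

## Preliminaries

**Notation.** We write $\|\cdot\|$ for the entrywise Euclidean norm, $e_i$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Logarithms are natural.

### Smooth Convex-Concave Objectives

Let $f(x,y)$ be convex in $x$ and concave in $y$ on a compact convex set $\mathcal Z=\mathcal X\times\mathcal Y$. Suppose that $\nabla_xf$ has Lipschitz constants $L_{XX},L_{XY}$ in $x,y$, and that $\nabla_yf$ has constants $L_{XY},L_{YY}$. Put $F=(\nabla_xf,-\nabla_yf)$.

**Robust OFTRL.** Let $\psi(x,y)=\psi_X(x)+\psi_Y(y)$, where the summands are bounded and strongly convex with positive moduli
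$$\lambda_X\ge3(L_{XX}+\nu L_{XY}),\qquad \lambda_Y\ge3(L_{YY}+L_{XY}/\nu)$$
for some $\nu>0$. Starting from $g_0=0$, step $t=1,\dots,T$ computes
$$z_t=(x_t,y_t)=\arg\min_{z\in\mathcal Z}\ \psi(z)+\Big\langle g_{t-1}+\sum_{i<t}g_i,\ z\Big\rangle$$
and receives an estimate $g_t$ of $F(z_t)$. The output $(\bar x,\bar y)$ is the average of the $z_t$.

### Analysis of Robust OFTRL

We measure the error at step $t$ by
$$\omega_t=\max_{z,z'\in\mathcal Z}\langle g_t-F(z_t),\,z-z'\rangle .$$

**Theorem 1.** *For every $z=(x,y)\in\mathcal Z$,*
$$f(\bar x,y)-f(x,\bar y)\le\frac{K(z)}T+\frac2T\sum_{t=1}^T\omega_t,$$
*where $K(z)=\psi(z)-\psi(z_1)+\|\nabla_xf(z_1)\|^2/\lambda_X+\|\nabla_yf(z_1)\|^2/\lambda_Y$.*

## Formal Setting

### Policy-dependent Markov Decision Process

There are $S$ states, $A$ actions, an initial distribution $\rho$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ induces an MDP $M(\pi)$ with reward $r^\pi$ and kernel $P^\pi$, viewed as an $SA\times S$ matrix. Rewards satisfy $\|r^\pi\|_\infty\le R$.

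### Occupancy Measures

Let $d^\pi$ be the discounted occupancy measure of $\pi$ in $M(\pi)$. Define
$$(W_\pi d)(s)=\sum_ad(s,a)-\gamma\sum_{s',a}d(s',a)P^\pi(s',a,s),\qquad \mathcal C(\pi)=\{d\ge0:W_\pi d=\rho\}.$$
For $d\ge0$, the policy $\pi^{\downarrow d}$ normalizes $d(s,\cdot)$ in each state, and is uniform where $d(s,\cdot)=0$.

We use two facts from Puterman (1994, Chapter 6).

1. The set $\mathcal C(\pi)$ consists of the occupancy measures of stationary policies in $M(\pi)$. Its elements satisfy $\|d\|\le\|d\|_1=H$.
2. For any reward $q$, the optimal value function $h$ under $P^\pi$ satisfies
$$h(s)=\max_a\,(q+\gamma P^\pi h)(s,a),\qquad \|h\|_\infty\le H\|q\|_\infty,\qquad \langle\rho,h\rangle=\max_{d\in\mathcal C(\pi)}\langle q,d\rangle.\tag{1}$$

### Performatively Stable Policy

For $\lambda>0$, exact retraining in $M(\pi)$ returns
$$d_\pi^*=\arg\max_{d\in\mathcal C(\pi)}f_\pi(d),\qquad f_\pi(d)=\langle r^\pi,d\rangle-\tfrac\lambda2\|d\|^2 .$$
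As in PMR's proof, $d_S$ is *stable* if $d_S=d^*_{\pi_S}$ for $\pi_S=\pi^{\downarrow d_S}$. In that case $d_S=d^{\pi_S}$.

### Data Generation and Contamination

Deploying $\pi$ yields $m$ i.i.d. samples $(s,a,s',r)$, with $(s,a)\sim d^\pi/H$, $s'\sim P^\pi(s,a,\cdot)$ and $r=r^\pi(s,a)$. An adversary, who may inspect all of them, overwrites $s'$ and $r$ in some samples. Following PMR, each deployed $d^\pi$ is known to the learner and has entries at least $B=B(c)>0$, where $c$ is the exploration parameter below.

**Assumption 1** (bounded corruption). Each dataset is split into $2T$ batches of size $k=m/(2T)$. At most $\epsilon k$ samples per batch are corrupted, where $\epsilon<1/2$.

## Corruption-Robust Performative RL

### Robust Repeated Retraining

Consider the Lagrangian
$$\mathcal L_\pi(d,h)=f_\pi(d)+\langle h,\rho-W_\pi d\rangle$$
on the boxes $\mathcal D=[0,H]^{SA}$ and $\mathcal H=[-h_{\max},h_{\max}]^S$. Set $\tilde d_0=0$, so that the first policy is uniform. Round $n=0,\dots,N-1$ of PMR's algorithm has three steps.

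1. Deploy $\pi_n=\pi^{\downarrow\tilde d_n}$ and collect a corrupted dataset.
2. Run robust OFTRL on $\mathcal L_{\pi_n}$, with $x=h$ and $y=d$, to obtain $(\bar h_{n+1},\bar d_{n+1})$.
3. Set $\tilde d_{n+1}=\bar d_{n+1}+c\mathbf 1$, where $c>0$.

### Robust Gradient Estimation

At a query $(d,h)$, a sample defines the vectors
$$G_d=H\,\frac{r-h(s)+\gamma h(s')}{d^\pi(s,a)}\,e_{s,a},\qquad G_h=H\,\frac{d(s,a)}{d^\pi(s,a)}\,(\gamma e_{s'}-e_s).$$
Each OFTRL step uses two fresh batches.

- The estimate of $\nabla_d\mathcal L_\pi$ is $-\lambda d$ plus a trimmed mean of $G_d$. In each coordinate, this averages the $\lceil(1-\epsilon)k\rceil$ entries nearest the median.
- The estimate of $\nabla_h\mathcal L_\pi$ is $\rho$ plus the ordinary mean of $G_h$.

Put $b=H(R+2h_{\max})/B$. For $\delta\in(0,1)$, PMR's error parameter is
$$C(\delta)=6SAHb\left(\sqrt{\tfrac{2\log(4SAT/\delta)}k}+2\epsilon\right)+\frac{4\sqrt S H^2h_{\max}}B\left(\sqrt{\tfrac{S\log(4ST/\delta)}k}+\epsilon\right).$$

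**Theorem 2.** *Under Assumption 1, in any given round, $\max_t\omega_t\le C(\delta)$ with probability at least $1-\delta$.*

### Convergence Analysis

**Robust OFTRL Guarantees.** Let $K<\infty$ bound $K(z)$ over all $z$ and all Lagrangians $\mathcal L_\pi$. Like PMR, we take $T$ large enough for the estimation error to dominate. We require throughout that $K/T\le5C(\delta/N)$. Since $C\ge Hb/\sqrt k$, it suffices that $T\ge K\sqrt k/(5Hb)$.

By Theorems 1 and 2 and a union bound, with probability at least $1-\delta$,
$$\max_{d\in\mathcal D}\mathcal L_{\pi_n}(d,\bar h_{n+1})-\min_{h\in\mathcal H}\mathcal L_{\pi_n}(\bar d_{n+1},h)\le7C(\delta/N)\quad\text{for all }n<N.\tag{2}$$

**Convergence of Retraining.** We now use PMR's sensitivity assumption.

**Assumption 2** (sensitivity). For all policies $\pi,\pi'$,
$$\|r^\pi-r^{\pi'}\|\le\tilde\epsilon_r\|d^\pi-d^{\pi'}\|,\qquad \|P^\pi-P^{\pi'}\|\le\tilde\epsilon_p\|d^\pi-d^{\pi'}\|.$$

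Define
$$\theta=\sqrt SH^2\tilde\epsilon_p,\qquad \beta=\frac{\tilde\epsilon_r+\sqrt SHR\,\tilde\epsilon_p}\lambda+3\theta .$$

**Lemma 1.**

*(a) If $h_{\max}\ge H\|r^\pi\|_\infty+\lambda H^2$, then the duality gap of $\mathcal L_\pi$ at any $(\bar d,\bar h)\in\mathcal D\times\mathcal H$ is at least $\frac\lambda2\|\bar d-d^*_\pi\|^2$.*

*(b) Under Assumption 2, $\|d_\pi^*-d_{\pi'}^*\|\le\beta\|d^\pi-d^{\pi'}\|$ for all $\pi,\pi'$.*

Assumption 2 concerns true occupancy measures, which the iterates $\tilde d_n$ need not be. The next lemma connects the two.

**Lemma 2.** *Under Assumption 2, if $d_S$ is stable, $d\ge0$ and $\pi=\pi^{\downarrow d}$, then*
$$(1-\theta)\|d^\pi-d_S\|\le2H\sqrt{SA}\,\|d-d_S\|.$$

Together, the lemmas give a contraction when
$$\tilde\epsilon_p\le\frac1{54S\sqrt A\,H^3},\qquad \lambda\ge18H\sqrt{SA}\,\big(\tilde\epsilon_r+\sqrt SHR\,\tilde\epsilon_p\big).\tag{3}$$
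Under (3), a stable measure exists and is unique, as we verify in the appendix.

**Theorem 3.** *Suppose Assumptions 1 and 2 and condition (3) hold, and $h_{\max}\ge H\|r^\pi\|_\infty+\lambda H^2$ for all $\pi$. Then, with probability at least $1-\delta$,*
$$\|\tilde d_N-d_S\|\le\tfrac32\eta+3^{-N}H,\qquad\text{where }\ \eta=\sqrt{14C(\delta/N)/\lambda}+c\sqrt{SA}.$$

PMR's bound has further terms. Let $\sigma_\pi$ be a Hoffman constant, so that $\operatorname{dist}(d,\mathcal C(\pi))\le\sigma_\pi^{-1/2}\|W_\pi d-\rho\|$ for $d\in\mathcal D$. Put
$$C'_\pi=\frac{H\|r^\pi\|\sqrt{S/\sigma_\pi}}{h_{\max}},\qquad \alpha(\pi,\delta)=\sqrt{\frac{14C(\delta)}\lambda}+C'_\pi+\sqrt{2C'_\pi\Big(\frac{\|r^\pi\|}\lambda+H\Big)} .$$

**Assumption 3** (boundedness). $\alpha(\pi,\delta)\le\bar\alpha(\delta)$ for all $\pi$.

Write $\bar\alpha=\bar\alpha(\delta/N)$ and $\bar C=\bar\alpha+c\sqrt{SA}$, so that $\eta\le\bar C$.

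**Theorem 4** (PMR's Theorem 5, with explicit parameters). *Under Assumptions 1–3, there exist $\lambda$ and $N$ such that, with probability at least $1-\delta$, any stable $d_S$ satisfies*
$$\|\tilde d_N-d_S\|\le4\bar C.\tag{4}$$
*Moreover, this guarantee holds whenever (3) holds, $h_{\max}\ge2\lambda H^2$, and $N\ge\max\{1,\log(H/(2\bar C))\}$.*

The content lies in the second sentence. The first alone can be met by taking $\lambda$ so small that $\bar C$ exceeds the diameter of $\mathcal D$.

In the discussion after their theorem, PMR adopt the threshold $\lambda_0=24S^{3/2}H^4(2\tilde\epsilon_r+5S\tilde\epsilon_p)$ of Mandal et al. (2023). They ask for $\lambda>\lambda_0$ and $N>(1-\lambda_0)^{-1}\log(2H/\bar C_0)$, where $\bar C_0\le4\bar C$. This round count is meaningful only for $\lambda_0<1$. In that case, if $R\le1$ and $A\le4S^2H^2$, substitution shows that their conditions imply (3) and our bound on $N$. In general their conditions are insufficient.

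**Proposition 1.** *Fix $N\ge1$ and $\delta\in(0,1)$. In each regime below, there are an instance with a unique stable measure and choices of $c,T,m$ such that Assumptions 1–3 hold with $\epsilon=0$, but (4) fails with probability at least $1-\delta$.*

1. *Sensitive transitions: $\tilde\epsilon_p=36$, $\tilde\epsilon_r=R=0$, any $\lambda>0$, and $h_{\max}\ge2\lambda H^2$.*
2. *Small dual domain: $\tilde\epsilon_p=\tilde\epsilon_r=R=0$, any $\lambda>0$, and $h_{\max}\le\lambda H^2/8$.*
3. *Many actions: $\tilde\epsilon_p=0$, $\tilde\epsilon_r<\lambda<\tilde\epsilon_r\sqrt A/20$, and $h_{\max}$ sufficiently large.*

Thus some bound on $\tilde\epsilon_p$ is needed, the condition on $h_{\max}$ is tight up to a constant, and the threshold for $\lambda$ must grow like $\sqrt A$. The first instance also cycles under exact retraining. Hence Theorem 1 of Mandal et al. (2023), as stated in its arXiv version, needs a bound on $\tilde\epsilon_p$ as well.

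## Conclusion

We proved the convergence of robust repeated retraining from a single Bellman certificate, and identified conditions under which its quantitative form holds. We have not optimized the dependence of (3) on $S$ and $H$. The optimality of the $\sqrt\epsilon$ rate is a question for future work.

## Appendix

### List of Appendices

- **Proofs of Theorems 1 and 2**, bounding the duality gap.
- **Proofs of Lemmas 1 and 2 and Theorem 3**, establishing convergence.
- **Proof of Theorem 4**, recovering PMR's form of the bound.
- **Existence of the Stable Measure** and **Proof of Proposition 1**, which supplement the convergence proof.

### Proof of Theorem 1

The regularizer $\psi$ is 1-strongly convex for the norm $|(x,y)|^2=\lambda_X\|x\|^2+\lambda_Y\|y\|^2$. Set $z_{T+1}=z$ and $w_t=z_{t+1}-z_t$. Optimality of $z_t$ gives
$$\tfrac12|w_t|^2\le\psi(z_{t+1})-\psi(z_t)+\Big\langle g_{t-1}+\sum_{i<t}g_i,\ w_t\Big\rangle .$$
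Summing over $t\le T$,
$$\tfrac12\sum_t|w_t|^2\le\psi(z)-\psi(z_1)+\sum_t\big(\langle g_t,z-z_{t+1}\rangle+\langle g_{t-1},w_t\rangle\big).$$
Each $g_t$ occurs at most twice, paired with a difference of points of $\mathcal Z$. Replacing it by $F_t=F(z_t)$ therefore costs at most $2\omega_t$. With $F_0=0$, we obtain
$$\sum_t\langle F_t,z_t-z\rangle\le\psi(z)-\psi(z_1)+2\sum_t\omega_t+\sum_t\big(\langle F_{t-1}-F_t,w_t\rangle-\tfrac12|w_t|^2\big).$$

For $t\ge2$, let $u,v$ be the Euclidean norms of the two blocks of $w_{t-1}$, and $u',v'$ those of $w_t$. Smoothness, the inequality $2uv'\le\nu u^2+v'^2/\nu$ and its analogues, and the choice of $\lambda_X,\lambda_Y$ give
$$\langle F_{t-1}-F_t,w_t\rangle\le L_{XX}uu'+L_{XY}(uv'+u'v)+L_{YY}vv'\le\tfrac16\big(|w_{t-1}|^2+|w_t|^2\big).$$
For $t=1$, we have $-\langle F_1,w_1\rangle\le|F_1|_*^2+\frac14|w_1|^2$, where $|\cdot|_*$ is the dual norm. The last sum above is thus at most $|F_1|_*^2$.

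Finally, $f(x_t,y)-f(x,y_t)\le\langle F_t,z_t-z\rangle$ by convexity and concavity. Jensen's inequality completes the proof. ∎

### Proof of Theorem 2

**Sampling.** Let $p$ be the law of $(s,a,s')$, let $\hat p$ be its empirical law in a batch before corruption, and put $\tau=\sqrt{2\log(4SAT/\delta)/k}$. We have $\|\hat p-p\|_1=2\max_E(\hat p(E)-p(E))$. Hoeffding's inequality, $\Pr[\hat p(E)-p(E)>x]\le e^{-2kx^2}$, and a union bound over the sets $E$ give
$$\Pr\big[\|\hat p-p\|_1>SA\tau\big]\le2^{S^2A}e^{-k(SA\tau)^2/2}\le\frac\delta{2T}.$$
So, with probability at least $1-\delta$, all batches satisfy $\|\hat p-p\|_1\le SA\tau$. The rest of the argument is deterministic and holds for all queries $(d,h)$ simultaneously.

Since $p(s,a,s')=d^\pi(s,a)P^\pi(s,a,s')/H$, clean samples satisfy
$$\mathbb EG_d=r^\pi-W_\pi^\top h=\nabla_d\mathcal L_\pi+\lambda d,\qquad \mathbb EG_h=-W_\pi d=\nabla_h\mathcal L_\pi-\rho .$$
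They also satisfy $\|G_d\|_1\le b$ and $\|G_h\|_1\le b':=2H^2/B$. The clean batch means therefore have $\ell_1$ errors at most $bSA\tau$ and $b'SA\tau$.

**Corruption.** Corrupted samples still satisfy $\|G_h\|_1\le b'$, so they move the mean of $G_h$ by at most $2b'\epsilon$ in $\ell_1$.

Fix a coordinate of $G_d$. At least $\lceil(1-\epsilon)k\rceil>k/2$ observed entries lie in $[-b,b]$, and hence so does the median. Those entries are within $2b$ of the median, so every retained entry lies in $[-3b,3b]$.

Replace each discarded entry by the trimmed mean. The average of the resulting list is the trimmed mean. The list differs from the clean one in at most $2\epsilon k$ positions, by at most $4b$ in each. Hence the trimmed mean is within $8b\epsilon$ of the clean mean.

The boxes have side lengths $H$ and $2h_{\max}$, and $h_{\max}b'\le Hb$. Therefore
$$\omega_t\le HbSA(\tau+8\epsilon)+2Hb(SA\tau+2\epsilon)\le SAHb(3\tau+12\epsilon)\le C(\delta).\qquad∎$$

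### Proof of Lemma 1

Let $h_\pi$ be the optimal value function for the kernel $P^\pi$ and the reward $q_\pi=\nabla f_\pi(d^*_\pi)=r^\pi-\lambda d_\pi^*$. By (1),
$$q_\pi\le W_\pi^\top h_\pi\ \text{ entrywise},\qquad \|h_\pi\|_\infty\le H\|r^\pi\|_\infty+\lambda H^2 .$$
First-order optimality says that $d^*_\pi$ maximizes $\langle q_\pi,\cdot\rangle$ over $\mathcal C(\pi)$, so $\langle q_\pi,d_\pi^*\rangle=\langle\rho,h_\pi\rangle$. This gives the certificate
$$\langle q_\pi,\,d-d_\pi^*\rangle\le\langle h_\pi,\,W_\pi d-\rho\rangle\qquad\text{for all }d\ge0.\tag{5}$$

**(a)** We have $d_\pi^*\in\mathcal D$ and $h_\pi\in\mathcal H$. Expanding the quadratic $f_\pi$ around $d^*_\pi$, the gap is at least
$$\mathcal L_\pi(d_\pi^*,\bar h)-\mathcal L_\pi(\bar d,h_\pi)=\tfrac\lambda2\|\bar d-d^*_\pi\|^2-\langle q_\pi,\bar d-d_\pi^*\rangle+\langle h_\pi,W_\pi\bar d-\rho\rangle .$$
Now apply (5).

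**(b)** Put $\Delta=\|d^\pi-d^{\pi'}\|$, $p=\sqrt S\tilde\epsilon_p\Delta$ and $Q=W_\pi-W_{\pi'}$. Assumption 2 and Cauchy–Schwarz give, for all vectors $v,w$,
$$\|Qv\|_1\le p\|v\|,\qquad \|(P^\pi-P^{\pi'})w\|_\infty\le p\|w\|_\infty.\tag{6}$$
Write $d,h$ for $d^*_\pi,h_\pi$, and $d',h'$ for their counterparts at $\pi'$. Set
$$x=\|d-d'\|,\qquad V=HR+\lambda H^2,\qquad y=(\tilde\epsilon_r\Delta+pV)/\lambda .$$
Subtracting the two Bellman equations gives
$$\|h-h'\|_\infty\le\tilde\epsilon_r\Delta+\lambda x+pV+\gamma\|h-h'\|_\infty,$$
so $\|h-h'\|_\infty\le\lambda H(x+y)$.

Now add (5) for $\pi$ at $d'$ to (5) for $\pi'$ at $d$:
$$\begin{aligned}\lambda x^2&\le\langle r^\pi-r^{\pi'},d-d'\rangle+\langle h,Q(d'-d)\rangle+\langle h-h',Qd\rangle\\&\le\lambda xy+\lambda pH^2(x+y).\end{aligned}$$
If $x>y$, bound $x+y$ by $2x$ and divide by $\lambda x$. In either case, $x\le y+2pH^2=\beta\Delta$. ∎

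### Proof of Lemma 2

Say that $v$ *follows* $\pi$ if $v(s,a)=\mu(s)\pi(a|s)$ for some real vector $\mu$. Then $\|\mu\|_1=\|v\|_1$ and $W_\pi v=\mu-\gamma(P^\pi)^\top v$, so $\|W_\pi v\|_1\ge(1-\gamma)\|v\|_1$. Taking $v=d-d^\pi$ gives
$$\|d-d^\pi\|_1\le H\|W_\pi d-\rho\|_1\qquad\text{whenever }d\text{ follows }\pi.\tag{7}$$
This applies to $\pi=\pi^{\downarrow d}$. Moreover,
$$W_\pi d-\rho=W_\pi(d-d_S)+(W_\pi-W_{\pi_S})d_S .$$
By (6), (7) and the triangle inequality,
$$\|d^\pi-d_S\|\le\big(1+H(1+\gamma)\big)\|d-d_S\|_1+\theta\|d^\pi-d_S\|.$$
Since $1+H(1+\gamma)=2H$ and $\|\cdot\|_1\le\sqrt{SA}\,\|\cdot\|$, the lemma follows. ∎

### Proof of Theorem 3

On the event (2), Lemma 1(a) gives
$$\|\tilde d_{n+1}-d^*_{\pi_n}\|\le\eta\qquad\text{for all }n<N.\tag{8}$$
Condition (3) implies $\theta\le1/54$ and $\beta\le1/(9H\sqrt{SA})$. By Lemma 1(b) and then Lemma 2,
$$\|\tilde d_{n+1}-d_S\|\le\eta+\beta\|d^{\pi_n}-d_S\|\le\eta+\tfrac13\|\tilde d_n-d_S\|.$$
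Iterate, starting from $\|\tilde d_0-d_S\|\le H$. ∎

### Proof of Theorem 4

We first prove the quantitative statement.

**Case 1: $h_{\max}\ge2H\|r^\pi\|_\infty$ for all $\pi$.** Since also $h_{\max}\ge2\lambda H^2$, Theorem 3 applies. It gives $\|\tilde d_N-d_S\|\le\frac32\bar C+2\bar C\le4\bar C$.

**Case 2: $h_{\max}<2H\|r^\pi\|_\infty$ for some $\pi$.** Here the terms $C'_\pi$ make $\bar C$ so large that a bound on $\|\bar d_N\|$ suffices.

For every $\pi$, we have $\sigma_\pi^{-1/2}\ge H/\sqrt{2S}$. Indeed, add the occupancy measures in $M(\pi)$ of two deterministic policies that disagree in every state. The sum lies in $\mathcal D$, has flow residual $\rho$, and has mass $2H$ on at most $2S$ coordinates. Its distance from $\mathcal C(\pi)$ is thus at least $H/\sqrt{2S}$. If $A=1$, use the vector $0$ instead.

Consequently $C'_\pi\ge H^2\|r^\pi\|/(\sqrt2h_{\max})$ for all $\pi$. In the present case some $C'_\pi$ exceeds $H/\sqrt8$, so $\bar\alpha\ge C'_\pi+\sqrt{2HC'_\pi}>H$.

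Now let $\pi=\pi_{N-1}$ and $x=\|\bar d_N\|$. Test (2) at $d=d^*_\pi$ and $h=h_{\max}\mathbf 1$. Using $\|d_\pi^*\|\le H$ and $\langle\mathbf 1,W_\pi\bar d_N\rangle=\|\bar d_N\|_1/H\ge x^2/H^2$, we get
$$\Big(\frac{h_{\max}}{H^2}+\frac\lambda2\Big)(x^2-H^2)\le\|r^\pi\|(x+H)+7C(\delta/N).$$
Comparing the two terms on each side gives
$$x-H\le\max\Big\{H^2\|r^\pi\|/h_{\max},\ \sqrt{14C(\delta/N)/\lambda}\Big\}\le\sqrt2\,\bar\alpha .$$
Hence $\|\tilde d_N-d_S\|\le2H+\sqrt2\,\bar\alpha+c\sqrt{SA}\le4\bar C$.

**The existential statement.** With no restriction on $\tilde\epsilon_p$ or $h_{\max}$, take $\lambda=b/(SAH\sqrt m)$ and any $N\ge1$. Since $C\ge Hb/\sqrt m$, we have $\bar\alpha\ge H\sqrt{SA}=\operatorname{diam}\mathcal D$. Both $\bar d_N$ and $d_S$ lie in $\mathcal D$, so (4) holds. ∎

### Existence of the Stable Measure

Suppose Assumption 2 and (3) hold. Uniqueness follows from Lemma 1(b), since $\beta<1$. If $d\in\mathcal C(\pi)$ follows $\pi'$, then (6) and (7) give
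$$\|d-d^{\pi'}\|\le\theta\|d^\pi-d^{\pi'}\|,\qquad\text{hence}\qquad(1-\theta)\|d^\pi-d^{\pi'}\|\le\|d-d^\pi\|.\tag{9}$$
Take $d$ to be the occupancy measure of $\pi'$ in the fixed MDP $M(\pi)$, and let $\pi'\to\pi$. This shows that $\pi\mapsto d^\pi$ is continuous. By Lemma 1(b), so is $\phi(\pi)=\|d^\pi-d_\pi^*\|$.

Let $\pi$ minimize $\phi$ over the compact set of policies. Apply (9) with $d=d^*_\pi$ and $\pi'=\pi^{\downarrow d}$. Together with Lemma 1(b), it gives
$$\phi(\pi)\le\phi(\pi')\le(\theta+\beta)\|d^\pi-d^{\pi'}\|\le\frac{\theta+\beta}{1-\theta}\,\phi(\pi).$$
The last factor is below 1, so $\phi(\pi)=0$. Then $d^{\pi'}=d^\pi$ by (9), and $d^*_{\pi'}=d$ by Lemma 1(b). Thus $d$ is stable. ∎

### Proof of Proposition 1

Take $\epsilon=0$ and $k=T\to\infty$, after fixing all other parameters. The requirement on $T$ eventually holds, and $C(\delta/N)\to0$. We take $\bar\alpha=\sup_\pi\alpha(\pi,\delta/N)$ and work on the event (2). The derivation of (8) did not use (3), so (8) is available in parts 1 and 3.

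**1. Sensitive transitions.** Let $r=0$, $\gamma=1/2$ and $A=2$, with an initial state $s_0$ and absorbing states $s_1,s_2$. Write $\pi(1|s_0)=d^\pi(s_0,1)=\frac12+u$, and let $q$ be $18u-\frac14$ clipped to $[-\frac14,\frac14]$. From $s_0$, the two actions lead to $s_1$ with probabilities $\frac34+q$ and $\frac14+q$, and otherwise to $s_2$.

Four entries of $P^\pi$ vary, so Assumption 2 holds with $\tilde\epsilon_p=36$. Action $i$ reaches $s_i$ with probability at least $1/2$, so coverage holds for every $c>0$.

Exact retraining minimizes $\|d\|^2$, and so splits the mass evenly between actions at $s_1$ and $s_2$. Writing $d(s_0,1)=\frac12+v$, we get
$$\|d\|^2=\tfrac34+2v^2+(q+v/2)^2,$$
which is minimized at $v=-2q/9$. Thus $u\le0$ gives $v=1/18$, and $u\ge1/36$ gives $v=-1/18$. The only fixed point is $u=1/90$.

Choose $c$ small and then $T$ large, so that $\bar C=\eta\le1/200$. By (8), the next deployed $u$ is within $\eta/(1-2\eta)<1/36$ of $v$. Starting from $u=0$, the values $v$ therefore alternate between $1/18$ and $-1/18$. Hence
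$$\|\tilde d_N-d_S\|\ge\tfrac1{18}-\tfrac1{90}-\tfrac1{200}>4\bar C.$$

**2. Small dual domain.** Let $S=A=1$ and $r=0$, so that $d_S=H$. Testing (2) at $d=h=0$ gives $\frac\lambda2\bar d_N^{\,2}\le7C(\delta/N)+h_{\max}$. Thus $\tilde d_N\le H/2+\bar C$, and (4) fails once $\bar C<H/10$.

**3. Many actions.** Let $S=1$, $\gamma=0$ and $r^\pi=(\lambda-\tilde\epsilon_r)e_1+\tilde\epsilon_r\pi$. Put $\kappa=\tilde\epsilon_r/\lambda\in(20/\sqrt A,1)$. Then $d^*_\pi=(1-\kappa)e_1+\kappa\pi$, so $d_S=e_1$.

Take $c=1/A$. Every deployed policy has $\pi(1)\le(1+c)/2\le3/4$, so (8) gives $\|\tilde d_N-d_S\|\ge\kappa/4-\bar C$. Taking $h_{\max}$ and then $T$ large brings $\bar C$ arbitrarily close to $1/\sqrt A<\kappa/20$. Hence (4) fails. ∎
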